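# Carathéodory-type selections on nonseparable domains: existence and counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Carathéodory-type selection theorems of Kim–Prikry–Yannelis and Bhowmik–Yannelis assume a complete finite measure space, a separable Banach range and a complete separable metric domain. Keeping the first two assumptions, we show that the Kim–Prikry–Yannelis theorem holds on every complete metric space and, for nonempty closed values, on every weakly compact subset of a Banach space. We then construct examples that mark the limits of this extension. On a closed convex subset of a Banach space, with the norm topology, Borel data always admit a selection that is Borel in the parameter if and only if the set is separable. If its density is at least the continuum, some interval valued Borel correspondence has Carathéodory-type selections for Lebesgue measure, but no jointly measurable one. Existence itself fails on some incomplete metric spaces and on some compact convex sets.

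**Keywords:** Carathéodory-type selection, nonseparable metric space, weakly compact set, joint measurability.

## 1 Introduction

Equilibrium proofs for economies with a measure space of agents, or games with a measure space of states, often need a rule that picks a preferred action. The rule must be measurable in the agent or state $t$ and continuous in a variable $z$, such as a price or a strategy profile. Such a rule is a Carathéodory-type selection. Kim–Prikry–Yannelis (KPY) [10] obtained one for convex valued correspondences $\Psi:T\times Z\to2^Y$ that are jointly lower measurable and lower-semicontinuous (l.s.c.) in $z$, under Michael's conditions on the values. Bhowmik–Yannelis [4] recently treated correspondences that need not be l.s.c., by finding inside them one to which the KPY theorem applies. In both papers $T$ is a complete finite measure space, $Y$ is a separable Banach space and $Z$ is a complete separable metric space.

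The separability of $Z$ excludes natural domains. The commodity spaces $\ell_\infty$ and $L_\infty[0,1]$ of Bewley [3] are not separable. The set of joint strategies with its weak topology, which is the domain in [4, Section 6.1], need not be metrizable when the space of agents is saturated in the sense of Keisler–Sun [9].

The obstacle is that the measurable projection theorem fails without separability. If $Z$ is a nonmeasurable subset of $[0,1]$ with the discrete metric, then $\{(z,z):z\in Z\}$ is jointly measurable in $[0,1]\times Z$, but its projection is not measurable. Related selection theorems are due to Artstein–Prikry [2], Kucia [11, 12] and Rybiński [16], and Ricceri [15] considered a nonseparable range. To our knowledge, all earlier theorems that assume only joint lower measurability and lower-semicontinuity in $z$ require a separable domain.

This paper removes that requirement and shows what is lost in doing so. With the above assumptions on $T$ and $Y$, the KPY theorem holds on every complete metric space (Theorem 5.1). For nonempty closed values it also holds on every weakly compact subset of a Banach space (Theorem 5.2). A covering lemma replaces the projection theorem in both proofs.

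The main counterexamples show that the selections can be no better than stated. On a complete separable domain, Borel data on $T=[0,1]$ give Borel selections, as in the random Urysohn theorem of Sarbadhikari–Srivastava [17]. We prove that this fails on *every* nonseparable closed convex subset of a Banach space with the norm topology (Theorem 5.4). If the density of the set is at least the continuum, even joint measurability with respect to the Lebesgue $\sigma$-algebra can be impossible (Theorem 5.5). These examples take only the values $\{0\}$, $\{1\}$ and $[0,1]$. Two simpler examples show that completeness of $Z$ cannot be dropped, and that weak compactness cannot be replaced by compactness. All theorems and examples are proved in ZFC.

## 2 Preliminaries

**2.1 Notations and conventions:**

- $\mathbb N=\{0,1,2,\dots\}$, $\omega_1$ is the set of countable ordinals, and $\mathfrak c$ is the cardinality of $\mathbb R$.
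- $\operatorname{cl}A$, $\operatorname{con}A$ and $1_A$ are the closure, convex hull and indicator of $A$.
- $\mathscr B(Z)$ is the Borel $\sigma$-algebra of $Z$, and $\mathscr L$ is the Lebesgue $\sigma$-algebra of $[0,1]$.
- $E^t=\{z:(t,z)\in E\}$ is the $t$-section of $E\subseteq T\times Z$.
- For a sequence $s$, $|s|$ is its length, $s|k$ is its initial segment of length $k$, and $s^\frown i$ is $s$ followed by $i$.
- $\mathbb W=\omega_1^{\mathbb N}$ carries the product of the discrete topologies.
- The density of a metric space is the least cardinality of a dense subset.
- $Y$ is always a real separable Banach space.

**2.2 Definitions:** Let $(T,\mathscr T)$ be a measurable space and $Z$ a topological space. *Jointly measurable* means measurable with respect to $\mathscr T\otimes\mathscr B(Z)$. A *Carathéodory function* on $T\times Z$ is measurable in $t$ for every $z$ and continuous in $z$ for every $t$. For $\Psi:T\times Z\to2^Y$ and $V\subseteq Y$, put
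$$\Psi^-(V)=\{(t,z):\Psi(t,z)\cap V\neq\emptyset\},\qquad U_\Psi=\Psi^-(Y).$$
We call $\Psi$ *lower Carathéodory* if its values are convex (possibly empty) and, for every open $V$, the set $\Psi^-(V)$ is jointly measurable and has open $t$-sections. The last two conditions say that $\Psi$ is jointly lower measurable and l.s.c. in $z$.

A *Carathéodory-type selection* of $\Psi$ is a function $\psi:U_\Psi\to Y$ with $\psi(t,z)\in\Psi(t,z)$, such that every $\psi(t,\cdot)$ is continuous on its domain and every $\psi(\cdot,z)$ is measurable for the trace of $\mathscr T$ on its domain.

Let $C_0,C_1\subseteq T\times Z$ be disjoint jointly measurable sets with closed $t$-sections. Their *test correspondence* is
$$\Psi(t,z)=\begin{cases}\{0\},&(t,z)\in C_0,\\ \{1\},&(t,z)\in C_1,\\ [0,1],&\text{otherwise.}\end{cases}$$
It is lower Carathéodory: if $V$ meets $[0,1]$, then $\Psi^-(V)$ is the complement of $\bigcup_{i\notin V}C_i$. A lower Carathéodory correspondence is called *Borel* when $(T,\mathscr T)=([0,1],\mathscr B([0,1]))$.

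We use the following known results.

**Michael Selection Theorem** [14, Theorem 3.2″, Propositions 1.4, 2.3 and 2.5, Lemma 5.2]**:** Let $M$ be metrizable or compact Hausdorff, and let $G:M\to2^Y$ be l.s.c. with nonempty closed convex values.

- (M1) A continuous selection of $G$ over a closed, possibly empty, set extends to a continuous selection over $M$.
- (M2) If $f:M\to Y$ is continuous and $\operatorname{dist}(f(m),G(m))<\varepsilon$ for all $m$, then some continuous selection $g$ satisfies $\|g(m)-f(m)\|\le\varepsilon$ for all $m$.
- (M3) If $M$ is metrizable, there are continuous selections $g_k$ such that $\{g_k(m):k\in\mathbb N\}$ is dense in $G(m)$ for all $m$.

**Measurable Projection Theorem** [5, Theorem III.23]**:** If $(T,\mathscr T,\mu)$ is a complete finite measure space and $Z$ is a complete separable metric space, then jointly measurable sets project onto members of $\mathscr T$.

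**Kunugui–Novikov Theorem** [8, Theorem 28.7]**:** If $Z$ is a complete separable metric space, every Borel subset of $[0,1]\times Z$ with open $t$-sections has the form $\bigcup_{n\in\mathbb N}A_n\times O_n$, with $A_n$ Borel and $O_n$ open.

**Amir–Lindenstrauss Theorem** [1]**:** Every weakly compact subset of a Banach space is homeomorphic, for the weak topologies, to a weakly compact subset of some $c_0(\Gamma)$.

## 3 Measurable inclusion property

The theorem of KPY [10], as quoted in [4, Theorem 3.1], reads as follows in our terminology.

**Theorem 3.1.** *Let $(T,\mathscr T,\mu)$ be a complete finite measure space, $Z$ a complete separable metric space, and $\Psi:T\times Z\to2^Y$ lower Carathéodory. If $Y$ is finite-dimensional, or $\Psi$ is closed valued, or all nonempty values of $\Psi$ have interior points, then $\Psi$ has a Carathéodory-type selection.*

To cover discontinuous correspondences, we isolate the condition through which the proof of [4, Theorem 5.1] passes.

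**Definition 3.2.** A correspondence $\Psi:T\times Z\to2^Y$ has the *measurable inclusion property* if there is a lower Carathéodory correspondence $\Phi$, called a *witness*, with $\emptyset\ne\Phi(t,z)\subseteq\Psi(t,z)$ for all $(t,z)\in U_\Psi$.

**Remark 3.3.** Let $\Psi$ be convex valued. The strong continuous inclusion property [4, Definitions 3.3 and 3.4] provides correspondences $F_z$ and, for $(t,z)\in U_\Psi$, open neighbourhoods $O_z^t$ of $z$ such that $\emptyset\ne F_z(t,x)\subseteq\Psi(t,x)$ for $x\in O_z^t$. Each $\operatorname{con}F_z$ is jointly lower measurable. It is l.s.c. in $x$ on $O_z^t$, and on all of $Z$ if $(t,z)\notin U_\Psi$. One of three further conditions (a)–(c) is imposed.

Under (a) all the $F_z$ coincide, and their common convex hull is a witness. The proof under (b) uses that the sets $\{(t,x):x\in O_z^t\}$ are jointly measurable and that only countably many pairs $(F_z,\ t\mapsto O_z^t)$ occur. Then $\Phi(t,x)=\operatorname{con}\bigcup\{F_z(t,x):x\in O_z^t\}$ is a witness. Neither construction needs $Z$ to be separable.

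As worded, however, (b) asks for countably many correspondences $F_z$ and countably many open sets $O_z^t$, not countably many pairs. The next example shows that this is too weak, which is why we take Definition 3.2 as our hypothesis.

**Example 3.4.** Let $T=Z=[0,1]$, let $\mathscr T=\mathscr L$, and take a set $A\notin\mathscr L$. Put $\Psi(t,t)=\{1_A(t)\}$, and $\Psi(t,x)=[0,1]$ for $x\ne t$. Take $F_z\equiv\{1_A(z)\}$ and $O_z^z=Z$. For $t\ne z$, let $O_z^t$ be the first member of a fixed countable base that contains $z$ but not $t$. Then (b) holds as worded. A Carathéodory-type selection $\psi$ would be jointly measurable, since $Z$ is separable. This is impossible because $\psi(t,t)=1_A(t)$.

## 4 The main lemmata

In Lemmas 4.1–4.3, 4.5 and 4.6, $(T,\mathscr T,\mu)$ is a complete finite measure space.

A *tree* is a nonempty set $\mathbb S$ of finite sequences, with entries in an arbitrary set, that is closed under initial segments. A *branch* is an infinite sequence $b$ with $b|k\in\mathbb S$ for all $k$. Suppose that sets $A_p\in\mathscr T$, $p\in\mathbb S$, are given, with $A_q\subseteq A_p$ whenever $q$ extends $p$. A branch $b$ *carries* $t$ if $t\in A_{b|k}$ for all $k$.

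Let $P_p$ be the set of points carried by some branch through $p$. A set $B\in\mathscr T$ is *admissible at $p$* if $B\subseteq P_p$ and the branches of some countable subtree carry almost every point of $B$.

For countable trees, $P_p$ is measurable by the classical theorem on the Souslin operation [8, Section 29]. For uncountable trees it need not be, and the following lemma is our substitute.

**Lemma 4.1.** *There are sets $B_p$, admissible at $p$, such that whenever a branch $b$ carries $t$, we have $t\in B_{b|k}$ for infinitely many $k$.*

*Proof.* Call $G\in\mathscr T$ *good at $p$* if one can choose sets $B_q$ admissible at $q$, for all nodes $q$ equal to or extending $p$, with the following property: if $t\in G$ is carried by a branch $b$ through $p$, then $t\in B_{b|k}$ for some $k\ge|p|$. We record three facts.

1. Measurable subsets and countable unions of sets good at $p$ are good at $p$, since admissibility is preserved by countable unions.
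2. The set $T\setminus A_p$ is good at $p$. So is every null set $N$: take $B_p=N\cap P_p$, which is measurable by completeness.
3. A set good at every immediate successor of $p$ is good at $p$. Indeed, distinct successors have no common extension, so the choices made for them can be combined.

By 1 and 2 there is a set $G_p\supseteq T\setminus A_p$ of largest measure among the sets good at $p$. Put $H_p=T\setminus G_p\subseteq A_p$. A measurable set is good at $p$ exactly when its intersection with $H_p$ is null.

Choose a countable set $Q(p)$ of immediate successors of $p$ for which $H=\bigcup_{q\in Q(p)}H_q$ has the largest possible measure. Then $H_q\setminus H$ is null for every immediate successor $q$. Hence $T\setminus H$ is good at each such $q$, and so at $p$. It follows that
$$N_p=H_p\setminus\bigcup_{q\in Q(p)}H_q$$
is null.

Fix $p$. Let $\mathbb S_p$ be the countable subtree consisting of $p$, its initial segments, and the nodes reached from $p$ by repeatedly passing from a node $q$ to a member of $Q(q)$. If $t\in H_p\setminus\bigcup_{q\in\mathbb S_p}N_q$, we can choose successively the nodes of a branch $b$ of $\mathbb S_p$ through $p$ with $t\in H_{b|k}$ for all $k\ge|p|$. This branch carries $t$.

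Thus $H_p\setminus P_p$ is null, and $H_p\cap P_p$ is measurable and admissible at $p$. Choosing it as $B_p$ shows that $H_p$ is good at $p$. Hence $T=G_p\cup H_p$ is good at every node $p$.

Let the sets $B_q^p$ show that $T$ is good at $p$. Let $B_q$ be the union of the $B_q^p$ over the finitely many initial segments $p$ of $q$, including $q$. If $b$ carries $t$, then goodness at $b|n$ gives some $k\ge n$ with $t\in B_{b|k}$, for every $n$. ∎

Now let $Z$ be a complete metric space. For each $k\ge1$, let $(D_j)_{j\in J_k}$ be a cover of $Z$ by closed sets of diameter at most $2^{-k}$; the index sets $J_k$ are regarded as disjoint. For $\mathbf j=(j_1,\dots,j_k)\in J_1\times\dots\times J_k$, write $D_{\mathbf j}=D_{j_1}\cap\dots\cap D_{j_k}$.

**Lemma 4.2.** *For every jointly measurable $C\subseteq T\times Z$ there are sets $B_{\mathbf j}\in\mathscr T$ such that:*

*(A) $C^t\cap D_{\mathbf j}\neq\emptyset$ for every $t\in B_{\mathbf j}$;*

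*(B) every point of $C$ lies in $B_{\mathbf j}\times D_{\mathbf j}$ for sequences $\mathbf j$ of arbitrarily large length; and*

*(C) for each $\mathbf j$, some separable subset of $Z$ meets $C^t$ for almost every $t\in B_{\mathbf j}$.*

*Proof.* Consider the sets of the form
$$\bigcup_{\sigma\in\mathbb N^{\mathbb N}}\ \bigcap_{k\ge1}\,(A_{\sigma|k}\times F_{\sigma|k}),\qquad A_s\in\mathscr T,\quad F_s\subseteq Z\text{ closed}.$$
This class is closed under countable unions and intersections [8, Section 25.C]. It contains each rectangle $A\times F$ with $A\in\mathscr T$ and $F$ closed. It also contains the complement of such a rectangle, since open subsets of $Z$ are $F_\sigma$. It therefore contains $\mathscr T\otimes\mathscr B(Z)$. Write $C$ in this form. Taking finite intersections, we may assume that $A_s$ and $F_s$ decrease as $s$ is extended.

Let $\mathbb S$ consist of the empty sequence and all pairs $p=(s,\mathbf j)$ of equal length, viewed as sequences of pairs, for which $Z_p=F_s\cap D_{\mathbf j}\ne\emptyset$. Put $A_p=A_s$ and $A_\emptyset=T$. Since $Z$ is complete, each branch $b$ determines a unique point $z_b\in\bigcap_{k\ge1}Z_{b|k}$. Moreover, $(t,z)\in C$ if and only if $z=z_b$ for some branch $b$ that carries $t$.

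Apply Lemma 4.1 and let $B_{\mathbf j}$ be the countable union of the sets $B_{(s,\mathbf j)}$. Then (A) and (B) hold. For (C), almost every point of $B_{\mathbf j}$ is carried by a branch of a single countable subtree. Pick a point of $Z_p$ for each nonempty node $p$ of that subtree. The closure of these points contains $z_b$ for each of its branches $b$. ∎

The function $\operatorname{dist}(z,C^t)$ need not be measurable in $t$. The next lemma finds another function with the same zeros.

**Lemma 4.3.** *Let $Z$ be a complete metric space, and let $C\subseteq T\times Z$ be jointly measurable with closed $t$-sections. Then $C=h^{-1}(0)$ for some Carathéodory function $h:T\times Z\to[0,1]$.*

*Proof.* For $k\ge1$ take a locally finite continuous partition of unity $(\pi_j)_{j\in J_k}$ such that each set $\{\pi_j>0\}$ has diameter at most $2^{-k}$. The functions $\theta_j=\pi_j/\max_{i\in J_k}\pi_i$ are continuous, and the closed sets $D_j=\{\theta_j=1\}$, $j\in J_k$, cover $Z$. With $B_{\mathbf j}$ from Lemma 4.2, define
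$$r_k(t,z)=\sum_{|\mathbf j|=k}1_{B_{\mathbf j}}(t)\,\theta_{j_1}(z)\cdots\theta_{j_k}(z),\qquad r=\sum_{k\ge1}r_k .$$
The sum defining $r_k$ is locally finite in $z$, so $r_k$ is a Carathéodory function. Hence $r:T\times Z\to[0,\infty]$ is measurable in $t$ and lower semicontinuous in $z$.

By (A), $r_k(t,z)>0$ implies $\operatorname{dist}(z,C^t)\le2^{-k}$. Near a point outside $C^t$, therefore, only finitely many $r_k(t,\cdot)$ are nonzero, and $r(t,\cdot)$ is finite and continuous. By (B), $r=\infty$ on $C$. Lower semicontinuity then makes $r(t,\cdot)$ continuous at the points of $C^t$ as well. Take $h=1/(1+r)$. ∎

The following reduction is a form of the familiar device of factoring through countably many functions; compare [11, 12, 16].

**Lemma 4.4.** *Let $(T,\mathscr T)$ be a measurable space, $Z$ a topological space and $\Phi:T\times Z\to2^Y$ convex valued. Suppose that for every open $V\subseteq Y$ there is a Carathéodory function $h_V:T\times Z\to[0,1]$ with $\Phi^-(V)=\{h_V>0\}$. Then $\operatorname{cl}\Phi$ has a Carathéodory-type selection $\varphi$ such that $\varphi(t,z)\in\Phi(t,z)$ at each point of $U_\Phi$ where $\Phi(t,z)$ is finite-dimensional or has an interior point.*

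*Proof.* Let $(V_n)$ be a base of $Y$. Put $h=(h_{V_n})_n:T\times Z\to[0,1]^{\mathbb N}$ and $M=h(U_\Phi)$. For $m\in M$, define $G(m)=Y\setminus\bigcup\{V_n:m_n=0\}$. Then $G(h(t,z))=\operatorname{cl}\Phi(t,z)$ on $U_\Phi$. In particular, $G(m)$ meets $V_n$ exactly when $m_n>0$. So $G$ is l.s.c. with nonempty closed convex values.

Take $g_k$ as in (M3), and put
$$\lambda_k(m)=\frac{2^{-k}}{1+\|g_k(m)\|},\qquad g=\frac{\sum_k\lambda_kg_k}{\sum_k\lambda_k}.$$
Both series converge uniformly, so $g$ is a continuous selection of $G$. Hence $\varphi=g\circ h$ is a Carathéodory-type selection of $\operatorname{cl}\Phi$.

All the weights are positive. A continuous linear functional that attains its maximum over $G(m)$ at $g(m)$ therefore has the same value at every $g_k(m)$, and is constant on $G(m)$. Now let $\Phi(t,z)$ be finite-dimensional or have an interior point, and suppose that $\varphi(t,z)\notin\Phi(t,z)$. Separation within the affine hull of $\Phi(t,z)$ gives a continuous linear functional that is nonconstant on $\Phi(t,z)$ and attains its maximum over $\operatorname{cl}\Phi(t,z)$ at $\varphi(t,z)$. This is a contradiction. ∎

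In the next two lemmas $Z$ is a weakly compact subset of $c_0(\Gamma)$, with the weak topology. For countable $\Lambda\subseteq\Gamma$, the set $Z_\Lambda$ of points of $Z$ supported in $\Lambda$ is compact and metrizable.

Call $E\subseteq T\times Z$ *thin* if $\{t:E^t\cap Z_\Lambda\ne\emptyset\}$ is null for every countable $\Lambda$. Countable unions of thin sets are thin. If $E$ is thin, then $\{t:(t,z)\in E\}$ is null for every $z$.

**Lemma 4.5.** *Every jointly measurable thin set $E$ is contained in a thin set with open $t$-sections.*

*Proof.* The set $Z$ is complete in the norm, and weakly Borel sets are norm Borel. Let $J_k$ be the set of finitely supported vectors $q$ with coordinates in $2^{-k}\mathbb Z$. The sets $D_q=\{z\in Z:\|z-q\|\le2^{-k-1}\}$, $q\in J_k$, cover $Z$. Apply Lemma 4.2 to $E$, using the norm metric. Every norm separable subset of $Z$ lies in some $Z_\Lambda$, so (C) shows that every $B_{\mathbf j}$ is null.

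For $\mathbf j=(q_1,\dots,q_k)$, let $O_{\mathbf j}$ be the set of $z\in Z$ with $z_\gamma\ne0$ for every $\gamma$ in the supports of $q_1,\dots,q_k$. This set is weakly open and contains $D_{\mathbf j}$. By (B), $W=\bigcup_{\mathbf j}B_{\mathbf j}\times O_{\mathbf j}$ contains $E$, and its $t$-sections are open. A given $Z_\Lambda$ meets $O_{\mathbf j}$ for only countably many $\mathbf j$, so $W$ is thin. ∎

A *step function* is a map $f:T\to C(Z,Y)$ with countably many values, each taken on a measurable set. We write $f(t,z)$ for $f(t)(z)$.

**Lemma 4.6.** *Let $\delta:T\times Z\times Y\to\mathbb R$ be jointly measurable in $(t,z)$ and 1-Lipschitz in $y$. Suppose that there are $g_t\in C(Z,Y)$, depending arbitrarily on $t$, such that $\delta(t,z,g_t(z))\le0$ outside a thin set. Then for every $\eta>0$ there is a step function $f$ with $\delta(t,z,f(t,z))\le\eta$ outside a thin set.*

*Proof.* Consider polynomials in the coordinates $z_\gamma$ with coefficients in a fixed countable dense $\mathbb Q$-linear subspace of $Y$. They are dense in $C(Z,Y)$ by the Stone–Weierstrass theorem. For a polynomial $p$ and a countable $\Lambda$, the set
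$$M(p,\Lambda)=\{t:\delta(t,z,p(z))\le\eta\text{ for all }z\in Z_\Lambda\}$$
is measurable by the projection theorem. It decreases as $\Lambda$ grows, so its measure is minimized by some countable $\Lambda_p$. Put $M(p)=M(p,\Lambda_p)$. Comparison with $\Lambda\cup\Lambda_p$ shows that
$$M(p)\setminus M(p,\Lambda)\ \text{ is null for every countable }\Lambda. \tag{4.1}$$

Closing off in countably many steps, choose a countable $\Lambda^*$ that contains $\Lambda_p$ for every polynomial $p$ with variables in $\Lambda^*$. List these polynomials as $p_0,p_1,\dots$.

For almost every $t$, we have $\delta(t,z,g_t(z))\le0$ on $Z_{\Lambda^*}$. For such a $t$, take a polynomial within $\eta$ of $g_t$ and set its variables outside $\Lambda^*$ equal to zero. This does not change it on $Z_{\Lambda^*}$, and turns it into some $p_n$. Hence $t\in M(p_n,\Lambda^*)\subseteq M(p_n)$.

Let $f(t)=p_n$ for the least $n$ with $t\in M(p_n)$, and let $f(t)=0$ on the remaining null set. The conclusion follows from (4.1). ∎

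The last two lemmas prepare the counterexamples. The first is a diagonal argument based on the standard coding of Borel sets by well-founded trees.

**Lemma 4.7.** *There are sets $E_n\in\mathscr B([0,1])\otimes\mathscr B(\mathbb W)$, $n\in\mathbb N$, with closed $t$-sections, such that:*

*(A) for each $t$, at most one $E_n^t$ is nonempty; and*

*(B) if the functions $\psi_n:[0,1]\times\mathbb W\to\mathbb R$ are Borel in $t$, continuous in $w$, and equal to $1$ on $E_n$, then some $t$ satisfies $\sup_w\psi_n(t,w)>1/2$ for all $n$.*

*Proof.* Let $\Sigma$ be the set of nonempty finite sequences from $\mathbb N$. Only the Borel structure of $[0,1]$ matters, so we may replace it by the Borel isomorphic space $T=\mathbb N^\Sigma$. Let $K_1,K_2,\dots$ generate $\mathscr B(T)$. Identify $\mathbb W$ with $((\mathbb N\cup\{*\})\times\omega_1)^\Sigma$, and write its points as $w=(v,\rho)$.

**Constructing the sets.** Call $s\in\Sigma$ *active* for $t$ if $t(r)=0$ for every nonempty proper initial segment $r$ of $s$. Say that $(v,\rho)$ *evaluates* $t$ if the following hold for every active $s$ and every $i\in\mathbb N$:

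1. if $t(s)=m\ge1$, then $v(s)=*$ exactly when $t\in K_m$;
2. if $t(s)=0$ and $v(s)=*$, then $v(s^\frown i)\ne*$;
3. if $t(s)=0$ and $v(s)=i$, then $v(s^\frown i)=*$;
4. if $t(s)=0$ and $|s|\ge2$, then $\rho(s^\frown i)<\rho(s)$.

Thus $*$ means "true", and a node with label $0$ is true when none of its successors is.

Let $E_n$ consist of the pairs $(t,w)$ such that $w$ evaluates $t$ and $n$ is the least number with $v(\langle n\rangle)=*$. This is a countable conjunction of Boolean combinations of Borel conditions on $t$ and clopen conditions on $w$. So $E_n$ is jointly measurable and has closed $t$-sections.

Suppose that two evaluations of $t$ disagree about whether an active node is true. By 1–3, that node has label $0$, and they disagree at one of its immediate successors. Repeating this gives an infinite chain of active nodes, contrary to 4. This proves (A).

**Describing Borel sets.** A *description* is a tree of finite sequences from $\mathbb N$ that has no branch and is labelled as follows. Each node $s$ is either terminal with a label $m\ge1$, or has label $0$ and has all the $s^\frown i$ as successors. Recursively, assign to $s$ the set $X_s=K_m$ in the first case, and $X_s=T\setminus\bigcup_iX_{s^\frown i}$ in the second.

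The sets that occur at the root of a description form a $\sigma$-algebra containing every $K_m$. Hence every Borel set has a description. Each node also has a countable rank, equal to $0$ at terminal nodes and to $\sup_i(\operatorname{rank}(s^\frown i)+1)$ elsewhere.

**Verifying (B).** For $0<\alpha<\omega_1$, let $Q_\alpha$ be the countable set of $w=(v,\rho)$ such that $\rho(s)<\alpha$ for all $s$ and $w(s)=(*,0)$ for all but finitely many $s$. For each $n$ and $w$, fix a description of the Borel set
$$X_{n,w}=\{t:\psi_n(t,w)>1/2\},$$
and let $r(n,w)$ be the rank of its root.

Choose $0<\alpha_0<\alpha_1<\cdots<\omega_1$ so that $r(n,w)<\alpha_{k+1}$ for all $n$ and all $w\in Q_{\alpha_k}$. Put $\alpha=\sup_k\alpha_k$. Then $Q_\alpha=\bigcup_kQ_{\alpha_k}$, so $r(n,w)<\alpha$ for all $n$ and all $w\in Q_\alpha$. Enumerate $Q_\alpha$ as $w_0,w_1,\dots$.

Define $t^*\in T$ as follows. Give each node $\langle n\rangle$ the label $0$. Attach the description of $X_{n,w_i}$, with its labels, so that its root is $\langle n,i\rangle$. Give all remaining nodes the label $1$. Every active node $s$ now has an assigned set $X_s$, where
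$$X_{\langle n\rangle}=T\setminus\bigcup_iX_{n,w_i}.$$

For active $s$, put $v(s)=*$ if $t^*\in X_s$. If $t^*\notin X_s$ and $s$ has label $0$, let $v(s)$ be an index $i$ with $t^*\in X_{s^\frown i}$. For active $s$ with $|s|\ge2$, let $\rho(s)$ be its rank. Set all other values of $v$ and $\rho$ equal to $0$. Then $w^*=(v,\rho)$ evaluates $t^*$. All values of $\rho$ are below $\alpha$, so $w^*\in\operatorname{cl}Q_\alpha$.

Suppose that $t^*\in X_{\langle n\rangle}$ for some $n$, and take the least such $n$. Then $(t^*,w^*)\in E_n$, so $\psi_n(t^*,w^*)=1$. By continuity, $\psi_n(t^*,w_i)>1/2$ for some $i$. This says that $t^*\notin X_{\langle n\rangle}$, a contradiction. Hence $t^*\in\bigcup_iX_{n,w_i}$ for every $n$, which proves (B). ∎

The following embedding is a standard construction in nonseparable descriptive set theory; see Stone [18].

**Lemma 4.8.** *Let $Z$ be a nonseparable closed convex subset of a Banach space. Every nonempty relatively open $O\subseteq Z$ contains a closed subset of $Z$ homeomorphic to $\mathbb W$.*

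*Proof.* Countably many dilates of $O$ about one of its points cover $Z$, so $O$ is nonseparable. It therefore contains an uncountable $\varepsilon$-separated set for some $\varepsilon>0$. Hence it contains $\aleph_1$ closed balls of $Z$, with radii as small as we please, at mutual distance at least $\varepsilon/3$.

Repeat this inside each ball. We obtain nested closed balls $L_s$ of radius at most $2^{-|s|}$, indexed by the nonempty finite sequences from $\omega_1$, such that each family $(L_{s^\frown\xi})_{\xi<\omega_1}$ is uniformly separated. Let $e(w)$ be the point of $\bigcap_kL_{w|k}$. The map $e$ is continuous and injective. If $e(w^n)$ converges, uniform separation shows inductively that each coordinate of $w^n$ is eventually constant. Thus $e$ is a closed embedding. ∎

## 5 Main results

We begin with existence. Taking $\Phi=\Psi$ in the first theorem gives Theorem 3.1 without the separability of $Z$.

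**Theorem 5.1.** *Let $(T,\mathscr T,\mu)$ be a complete finite measure space and $Z$ any complete metric space. Let $\Psi:T\times Z\to2^Y$ have the measurable inclusion property with witness $\Phi$. Suppose that at each $(t,z)\in U_\Psi$, either $\Psi(t,z)$ is closed, or $\Phi(t,z)$ is finite-dimensional, or $\Phi(t,z)$ has an interior point. Then $\Psi$ has a Carathéodory-type selection.*

*Proof.* For open $V\subseteq Y$, apply Lemma 4.3 to the complement of $\Phi^-(V)$. This verifies the hypothesis of Lemma 4.4. In each of the three cases, the resulting function satisfies $\varphi(t,z)\in\Psi(t,z)$. Its restriction to $U_\Psi$ is the required selection. ∎

**Theorem 5.2.** *Let $(T,\mathscr T,\mu)$ be a complete finite measure space. Let $Z$ be a weakly compact subset of any Banach space, with the weak topology. Then every lower Carathéodory correspondence $\Psi:T\times Z\to2^Y$ with nonempty closed values has a Carathéodory-type selection.*

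*Proof.* By the Amir–Lindenstrauss theorem we may assume that $Z\subseteq c_0(\Gamma)$. The function $d(t,z,y)=\operatorname{dist}(y,\Psi(t,z))$ is jointly measurable in $(t,z)$ and 1-Lipschitz in $y$. We construct step functions $f_k$, $k\ge1$, such that
$$R_k=\{(t,z):d(t,z,f_k(t,z))\ge2^{-k}\}$$
is thin and $\|f_{k+1}(t)-f_k(t)\|_\infty\le2^{1-k}$ for almost every $t$.

For each $t$, (M1) gives a continuous selection of $\Psi(t,\cdot)$. Lemma 4.6, with $\delta=d$ and $\eta=1/4$, then gives $f_1$.

Suppose that $f_k$ is given. The set $R_k$ is jointly measurable, so by Lemma 4.5 it lies in a thin set $W_k$ with open $t$-sections. Apply (M2) on $Z\setminus W_k^t$, and then (M1). This gives a continuous selection $g_t$ of $\Psi(t,\cdot)$ that is within $2^{-k}$ of $f_k(t)$ on $Z\setminus W_k^t$. Now apply Lemma 4.6 with
$$\delta(t,z,y)=\max\{d(t,z,y),\ \|y-f_k(t,z)\|-2^{-k}\},\qquad\eta=2^{-k-2}.$$
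We obtain $f_{k+1}$ such that $R_{k+1}$ is thin and $\|f_{k+1}(t,z)-f_k(t,z)\|\le2^{1-k}$ outside a thin set.

Consider a set of positive measure on which both step functions are constant. For each $z$ the last inequality holds at some point $t$ of this set, and hence at all of them. Countably many such sets cover almost all of $T$. This completes the induction.

Outside a null set $N$, the sequence $f_k(t)$ converges in $C(Z,Y)$ to some $f(t)$. With $f(t)=0$ on $N$, we get a Carathéodory function $f$. The set $W=(N\times Z)\cup\bigcup_kW_k$ is thin and has open $t$-sections. Outside $W$ we have $f(t,z)\in\Psi(t,z)$, because the values are closed.

For each $t$, use (M1) to extend the restriction of $f(t)$ to $Z\setminus W^t$ to a continuous selection $\psi(t,\cdot)$ of $\Psi(t,\cdot)$. For every $z$, the functions $\psi(\cdot,z)$ and $f(\cdot,z)$ agree almost everywhere. Since $\mu$ is complete, $\psi(\cdot,z)$ is measurable. ∎

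**Remark 5.3.** Closedness of the values cannot be omitted from Theorem 5.2, even if $T$ is a point and $Y=\mathbb R$. Let $Z$ be the unit ball of $\ell_2(\omega_1)$ with the weak topology. Put $\Psi(0)=\{0\}$, and $\Psi(z)=(0,1]$ for $z\ne0$. Then $\Psi$ is l.s.c., but it has no continuous selection because $\{0\}$ is not a $G_\delta$ set. This is Michael's obstruction [14, Theorem 3.1‴].

The next two theorems are the main counterexamples. The first shows that, on closed convex sets, one can dispense with the separability of $Z$ or with the completeness of the measure, but never with both.

**Theorem 5.4.** *Let $Z$ be a nonempty closed convex subset of a Banach space, with the norm topology. The following are equivalent:*

*(i) $Z$ is separable;*

*(ii) every Borel lower Carathéodory correspondence on $[0,1]\times Z$, with nonempty closed values in a separable Banach space, has a selection that is Borel in $t$ and continuous in $z$;*

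*(iii) every Borel test correspondence on $[0,1]\times Z$ has such a selection.*

*Proof.* The implication (i) ⇒ (ii) is the known direction; compare [17]. By the Kunugui–Novikov theorem, $\Psi^-(V)=\bigcup_nA_n\times O_n$. This is the set where the function
$$\sum_n2^{-n-1}1_{A_n}(t)\min\{1,\operatorname{dist}(z,Z\setminus O_n)\}$$
is positive, so Lemma 4.4 applies. Clearly (ii) implies (iii).

Suppose that $Z$ is nonseparable, and fix $a\in Z$. By Lemma 4.8 there are closed embeddings $e_n:\mathbb W\to Z$ with $0<\|e_n(w)-a\|<2^{-n}$ for all $w$. With $E_n$ from Lemma 4.7, put
$$C_0=[0,1]\times\{a\},\qquad C_1=\bigcup_n\{(t,e_n(w)):(t,w)\in E_n\}.$$
These sets are disjoint and belong to $\mathscr B([0,1])\otimes\mathscr B(Z)$. Their $t$-sections are closed, by Lemma 4.7(A).

Let $\psi$ be a selection of their test correspondence that is Borel in $t$ and continuous in $z$. Apply Lemma 4.7(B) to $\psi_n(t,w)=\psi(t,e_n(w))$. We obtain some $t$ and points $z_n\to a$ with $\psi(t,z_n)>1/2$. Since $\psi(t,a)=0$, this contradicts continuity. Hence (iii) fails. ∎

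**Theorem 5.5.** *Let $Z$ be a closed convex subset of a Banach space, with the norm topology and density at least $\mathfrak c$. There is a Borel test correspondence $\Psi$ on $[0,1]\times Z$ such that:*

*(i) $\Psi$ has Carathéodory-type selections with respect to $\mathscr L$;*

*(ii) for no such selection $\psi$ is there an uncountable Borel set on which all the functions $\psi(\cdot,z)$ are Borel; and*

*(iii) no such selection is $\mathscr L\otimes\mathscr B(Z)$-measurable.*

*Proof.* Let $\mathcal F$ be the space of continuous maps $\phi:[0,1]\to[0,1]$ with the uniform metric. It is separable and has cardinality $\mathfrak c$.

Choose a maximal $1/k$-separated subset of $Z$ for each $k\ge1$. Their union is dense, and $\mathfrak c$ has uncountable cofinality, so one of them has at least $\mathfrak c$ points. Thus there are $r>0$ and points $a_\phi\in Z$, $\phi\in\mathcal F$, at mutual distance at least $3r$. By Lemma 4.8, choose closed embeddings $e_{\phi,n}:\mathbb W\to Z$ with $0<\|e_{\phi,n}(w)-a_\phi\|<2^{-n}r$. Put
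$$C_0=[0,1]\times\{a_\phi:\phi\in\mathcal F\},\qquad C_1=\bigcup_{n,\phi}\{(t,e_{\phi,n}(w)):(\phi(t),w)\in E_n\}.$$
These sets are disjoint. Their $t$-sections are closed, by Lemma 4.7(A) and the separation of the points $a_\phi$. The set $C_0$ is a measurable rectangle.

To treat $C_1$, fix $n$. The set $Z_n=\bigcup_\phi e_{\phi,n}(\mathbb W)$ is closed, and $e_{\phi,n}(w)\mapsto(\phi,w)$ is continuous on it. The evaluation $(t,\phi)\mapsto\phi(t)$ is measurable for $\mathscr B([0,1])\otimes\mathscr B(\mathcal F)$. Hence $(t,e_{\phi,n}(w))\mapsto(\phi(t),w)$ is measurable on $[0,1]\times Z_n$ for the product $\sigma$-algebras. The set $C_1$ is the union over $n$ of the preimages of $E_n$ under these maps. So $C_0$ and $C_1$ define a Borel test correspondence $\Psi$.

Assertion (i) follows from Theorem 5.1.

If (ii) fails, all the functions $\psi(\cdot,z)$ are Borel on some Cantor set $K\subseteq[0,1]$. Map $K$ continuously onto $[0,1]$ and extend this map to some $\phi\in\mathcal F$. The function $\sigma(u)=\min(K\cap\phi^{-1}(u))$ is lower semicontinuous, hence Borel, and $\phi(\sigma(u))=u$. The functions
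$$\psi_n(u,w)=\psi(\sigma(u),e_{\phi,n}(w))$$
therefore satisfy the hypotheses of Lemma 4.7(B). So for some $u$, the function $\psi(\sigma(u),\cdot)$ exceeds $1/2$ along a sequence converging to $a_\phi$. It vanishes at $a_\phi$, a contradiction.

For (iii), an $\mathscr L\otimes\mathscr B(Z)$-measurable real function is $\mathscr T_0\otimes\mathscr B(Z)$-measurable for some countably generated $\mathscr T_0\subseteq\mathscr L$. The generators of $\mathscr T_0$ have Borel traces on a single Borel set of measure one. All the functions $\psi(\cdot,z)$ would be Borel on that set, contrary to (ii). ∎

**Remark 5.6.** Theorem 5.5 applies to $\ell_\infty$, to $L_\infty[0,1]$, and to the Borel probability measures on $[0,1]$ with the variation norm.

Under Martin's axiom, the bound $\mathfrak c$ is exact for assertion (ii). Indeed, a union of fewer than $\mathfrak c$ null sets is then null. If $Z$ has a dense set $D$ of smaller cardinality, the functions $\psi(\cdot,z)$, $z\in D$, are Borel on a common Borel set of measure one. Every other $\psi(\cdot,z)$ is a pointwise limit of a sequence of these.

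Finally, existence itself can fail outside the two classes of domains above, even for Lebesgue measure. We use the fact that $[0,1]$ can be partitioned into $\mathfrak c$ sets of outer measure one, and hence also into countably infinitely many such sets [13]. The first example rests on the familiar failure of measurable projection and is included for completeness.

**Example 5.7** (an incomplete subset of the line)**.** Partition $[0,1]$ into sets $T_n$, $n\in\mathbb N$, of outer measure one. Put $a_n(t)=4^{-n}(1+t)$ and $Z=\{0\}\cup\bigcup_na_n(T_n)$. Let
$$C_0=[0,1]\times\{0\},\qquad C_1=\{(t,z)\in[0,1]\times Z:z=a_n(t)\text{ for some }n\}.$$
All their $t$-sections are singletons, and they define a Borel test correspondence.

Suppose that $\psi$ is a Carathéodory-type selection with respect to $\mathscr L$. Let $M_n$ be the set of $t$ such that $\psi(t,\cdot)\le1/2$ on $Z\cap[0,3\cdot4^{-n})$. It is measurable, since the inequality can be checked on a countable dense set. It misses $T_n$, so it is null. But continuity at $0$ gives $\bigcup_nM_n=[0,1]$, a contradiction.

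**Example 5.8** (a compact convex set)**.** Let $Z$ be any separable Hausdorff space with a discrete subspace of cardinality $\mathfrak c$. The cube $[0,1]^{\mathfrak c}$, with its unit vectors, is an instance. We adapt the counting argument of Jones [7].

List the subspace without repetition as $z_{t,i}$, where $t\in[0,1]$ and $i\in\{0,1\}$. For $A\subseteq[0,1]$, define $C_0$ and $C_1$ by
$$C_1^t=\{z_{t,1_A(t)}\},\qquad C_0^t=\{z_{t,1-1_A(t)}\}.$$
Every subset of the discrete subspace is open in its closure, and so is Borel. Thus each $C_i$ is the transposed graph of a Borel map from a Borel subset of $Z$ into $[0,1]$. The two sets therefore define a Borel test correspondence.

A Carathéodory-type selection $\psi$ with respect to $\mathscr L$ satisfies $\psi(t,z_{t,1})=1_A(t)$. Fix a countable dense set $D\subseteq Z$. The almost everywhere equivalence classes of $\psi(\cdot,z)$, $z\in D$, determine $\psi(t,\cdot)$ for almost every $t$. Hence they determine $A$ up to a null set.

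There are only $\mathfrak c$ such families of classes. But unions of members of the partition into $\mathfrak c$ sets of outer measure one give $2^{\mathfrak c}$ sets $A$ that are pairwise different modulo null sets. So for some $A$ there is no Carathéodory-type selection.

## 6 Applications

Throughout this section, $(T,\mathscr T,\mu)$ is a complete finite measure space.

### 6.1 Joint strategies in large economies

Let $X:T\to2^Y$ be an integrably bounded strategy correspondence with nonempty closed convex values. The set of joint strategies is
$$L_X=\{x\in L_1(\mu,Y):x(t)\in X(t)\ \mu\text{-a.e.}\}.$$
If $L_1(\mu)$ is nonseparable, then already for $X\equiv[0,1]$ the set $L_X$ is neither norm separable nor weakly metrizable.

**Corollary 6.1.** *Theorem 5.1 holds for $Z=L_X$ with the norm topology. If the values of $X$ are weakly compact, Theorem 5.2 holds for $Z=L_X$ with the weak topology.*

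*Proof.* The set $L_X$ is closed and convex in $L_1(\mu,Y)$. It is weakly compact when the values of $X$ are weakly compact [6]. ∎

The second assertion requires nonempty closed values. The correspondence used in [4, Theorem 6.2] need not have them, so the corollary does not by itself yield that equilibrium theorem.

### 6.2 Extension of Carathéodory functions

**Corollary 6.2.** *Let $Z$ be a complete metric space, or a weakly compact subset of a Banach space with the weak topology. Let $C\subseteq T\times Z$ be jointly measurable with closed $t$-sections. Then every jointly measurable $f:C\to Y$ that is continuous on each $C^t$ extends to a Carathéodory function on $T\times Z$.*

*Proof.* The correspondence equal to $\{f(t,z)\}$ on $C$ and to $Y$ elsewhere is lower Carathéodory with nonempty closed values. Apply Theorem 5.1 or Theorem 5.2. ∎

On the nonseparable domains of Theorem 5.4 the extension cannot always be chosen Borel in $t$, even for Borel data. On those of Theorem 5.5 it cannot always be chosen jointly measurable. To see this, take $f=i$ on $C_i$ in those constructions and truncate any extension to $[0,1]$.

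## References

[1] D. Amir and J. Lindenstrauss, The structure of weakly compact sets in Banach spaces, *Ann. of Math.* 88 (1968), 35–46.

[2] Z. Artstein and K. Prikry, Carathéodory selections and the Scorza Dragoni property, *J. Math. Anal. Appl.* 127 (1987), 540–547.

[3] T. F. Bewley, Existence of equilibria in economies with infinitely many commodities, *J. Econom. Theory* 4 (1972), 514–540.

[4] A. Bhowmik and N. C. Yannelis, Carathéodory-type selection and random fixed point theorems for discontinuous correspondences, arXiv:2508.18997 (2025).

[5] C. Castaing and M. Valadier, *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Math. 580, Springer, 1977.

[6] J. Diestel, W. M. Ruess and W. Schachermayer, Weak compactness in $L^1(\mu,X)$, *Proc. Amer. Math. Soc.* 118 (1993), 447–453.

[7] F. B. Jones, Concerning normal and completely normal spaces, *Bull. Amer. Math. Soc.* 43 (1937), 671–677.

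[8] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[9] H. J. Keisler and Y. Sun, Why saturated probability spaces are necessary, *Adv. Math.* 221 (2009), 1584–1607.

[10] T. Kim, K. Prikry and N. C. Yannelis, Carathéodory-type selections and random fixed point theorems, *J. Math. Anal. Appl.* 122 (1987), 393–407.

[11] A. Kucia, On the existence of Carathéodory selectors, *Bull. Polish Acad. Sci. Math.* 32 (1984), 233–241.

[12] A. Kucia, Some results on Carathéodory selections and extensions, *J. Math. Anal. Appl.* 223 (1998), 302–318.

[13] N. Lusin and W. Sierpiński, Sur une décomposition d'un intervalle en une infinité non dénombrable d'ensembles non mesurables, *C. R. Acad. Sci. Paris* 165 (1917), 422–424.

[14] E. Michael, Continuous selections I, *Ann. of Math.* 63 (1956), 361–382.

[15] B. Ricceri, Carathéodory's selections for multifunctions with non-separable range, *Rend. Sem. Mat. Univ. Padova* 67 (1982), 185–190.

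[16] L. Rybiński, On Carathéodory type selections, *Fund. Math.* 125 (1985), 187–193.

[17] H. Sarbadhikari and S. M. Srivastava, Random theorems in topology, *Fund. Math.* 136 (1990), 65–72.

[18] A. H. Stone, Non-separable Borel sets, *Rozprawy Mat.* 28 (1962).
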